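# Rehearsal: A decoupling approach to the adaption problem for Monte Carlo methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much adaptive choice of nodes can help in randomized integration over the unit ball of a Banach space. Any adaptive algorithm with $n$ function values can be replaced by a non-adaptive *linear* rule with $n$ values whose error is larger by a factor $O(\sqrt n)$. This factor is optimal. The largest gap previously known was of order $n^{1/4}$, and to our knowledge there was no upper bound.

The result is a case of a theorem for compact linear operators and arbitrary classes of continuous linear information. If the source space has type $p$ and the target has cotype $q<\infty$, the largest possible gap is of order $n^{1/p-1/q}$. In particular, linear Monte Carlo rules are optimal up to a constant for integration in Hilbert spaces.

Our method has parallels with the work of Foster, Rakhlin and Sridharan on online learning. The minimax theorem reduces the existence of an algorithm to a *decoupling inequality* for trees, and the geometry of the space then fixes the constant. Here the tree is the adaptive algorithm. We run it on a Gaussian sum of simulated inputs and apply the functionals it chooses to the true input.

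## 1 Introduction

In *numerical integration*, an algorithm estimates $Sf=\int f$ from $n$ values of $f$. It knows only that $f$ lies in the unit ball $F$ of a Banach space $X$. More generally, a *linear problem* consists of a compact linear operator $S:X\to Y$ and a set $\Lambda\subseteq X^*$ of functionals that may be evaluated. For integration, $Y=\mathbb R$ and $\Lambda$ consists of point evaluations.

An algorithm is *adaptive* if each functional may depend on the values already seen, and *non-adaptive* otherwise. It is *linear* if it draws $\lambda_t\in\Lambda$ and $c_t\in Y$ independently of $f$ and returns $\sum_{t\le n}\lambda_t(f)c_t$. The error of a randomized algorithm $A$ is the least $\varepsilon$ such that

$$\mathbb P(\|Sf-A(f)\|>\varepsilon)\le 1/3\qquad\text{for all } f\in F. \tag{1}$$

Let $e_n^{\rm ada}\le e_n^{\rm non}\le e_n^{\rm lin}$ be the infimal errors of the three kinds of randomized algorithm with $n$ evaluations.

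In the *deterministic setting*, adaption gains nothing for functionals (Bakhvalov, 1971) and at most a factor 2 for operators (see Novak, 1996). Novak asked whether the same holds in the *randomized setting*. Heinrich (2024a,b) showed that it does not, and raised the question of how large the gap can be. For integration he found a gap of order $n^{1/4}$, up to logarithms (Heinrich, 2024c).

When all functionals are admissible, the largest gain in the rate of convergence is a factor $n$ (Kunsch and Wnuk, 2024; Krieg et al., 2025). The upper bound there compares randomized algorithms with deterministic ones. That comparison fails for function values, since on the unit ball of $C[0,1]$ Monte Carlo converges and deterministic quadrature does not.

This leaves three questions:

- **How much can adaption reduce the error of Monte Carlo integration?**
- **For general $S$ and $\Lambda$, how does the answer depend on $X$ and $Y$?**
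- **When are linear algorithms optimal?**

We begin with the answer to the first.

**Theorem 1.**

(a) *Every linear problem with $Y=\mathbb R$ satisfies $e_n^{\rm lin}\le 7200\sqrt n\,e_n^{\rm ada}$ for all $n\ge1$.*

(b) *There is $c>0$ such that for all integers $L\ge1$ and $n\ge512L$, some integration problem has $e^{\rm non}_{Ln}>0$ and $e^{\rm non}_{Ln}\ge cL^{-3/2}\sqrt n\,e_n^{\rm ada}$.*

The proof of the upper bound resembles a scheme of Foster et al. (2017). They show that an online learner can match the empirical Rademacher complexity exactly when a decoupling inequality holds for trees. That inequality compares a path evaluated on the randomness that generated it with the same path evaluated on fresh randomness.

An adaptive algorithm is a tree of functionals, and a path generated by one input is non-adaptive information about any other. We prove a decoupling inequality for such trees, and the minimax theorem turns it into a linear algorithm. Sections 3–5 develop the upper bounds. Section 6 shows that they are attained.

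## 2 Background

Throughout, $X$ and $Y$ are nonzero separable real Banach spaces. Adaptive algorithms follow Protocol 1.

> **Protocol 1** (Adaptive randomized approximation)
> - Nature fixes $f\in F$, and the algorithm draws a seed $\omega$ from a probability space $(\Omega,\pi)$.
> - For $t=1,\dots,n$, the algorithm selects $\lambda_t=\lambda_t(\omega,y_{1:t-1})\in\Lambda$ and observes $y_t=\lambda_t(f)$.
> - The algorithm returns an element of $Y$ determined by $\omega$ and the *transcript* $y=y_{1:n}$.

The output and each map $(\omega,y)\mapsto\lambda_t(\omega,y_{1:t-1})(x)$, $x\in X$, are assumed measurable. We write $e_n^{\rm lin}(\delta)$ when $1/3$ is replaced by $\delta$ in (1).

**Definitions.** The letters $\gamma_i,\gamma_i'$ denote independent standard normal variables. The extreme *Gaussian complexities* of the two spaces are

$$\overline g_X(m)=\sup_{\|x_i\|\le1}\mathbb E\Big\|\sum_{i=1}^m\gamma_ix_i\Big\|_X,\qquad \underline g_Y(n)=\inf_{\|v_i\|\ge1}\mathbb E\Big\|\sum_{i=1}^n\gamma_iv_i\Big\|_Y .$$

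Type $p$ implies $\overline g_X(m)=O(m^{1/p})$, and cotype $q$ implies $\underline g_Y(n)=\Omega(n^{1/q})$.

We use two standard facts about a centered Gaussian vector $W$ (Bogachev, 1998).

- *Anderson's inequality.* For every vector $v$, $\mathbb P(\|W+v\|\le a)\le\mathbb P(\|W\|\le a)$.
- *Isoperimetry.* Suppose $\mathbb P(\|W\|\le a)\ge1/2$, and let $\sigma^2$ be the largest variance of a norm-one functional of $W$. Then $\mathbb P(\|W\|>a+s\sigma)\le\mathbb P(\gamma_1>s)$ for $s\ge0$.

In the second situation $\sigma\le1.5a$, because the median of $|\gamma_1|$ exceeds $2/3$. Integrating the tail gives

$$\mathbb P(\|W\|\le a)\ge\tfrac12\quad\Longrightarrow\quad\mathbb E\|W\|\le2a. \tag{2}$$

## 3 Deriving algorithms: Rehearsal and the minimax theorem

Fix an adaptive algorithm satisfying (1) with $\varepsilon>0$, and a radius $\rho>0$. Rescale the algorithm so that it has error at most $\rho\varepsilon$ on $\rho F$. We call the result *the tree*. We may assume that along every path its functionals are linearly independent and have norm one (Appendix A.1). The functionals on a path form a map $N=N(\omega,y):X\to\mathbb R^n$.

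Let $(z_j)_{j\ge1}$ be dense in $F$ and put $Z=\sum_j2^{-j-6}\gamma_j'z_j$. Then $\mathbb E\|Z\|\le1/64$, and $\lambda(Z)$ has positive variance whenever $\lambda\neq0$. A *Gaussian input* is a vector

$$G=Z+\sum_i\gamma_ix_i$$

with finitely many $x_i\in X$. It is *small* if $\mathbb E\|G\|\le\rho/12$. The term $Z$ serves only to prevent degeneracy.

Write $C\lambda=\mathbb E[\lambda(G)G]$ for the covariance of $G$. For a fixed $N$, define

$$K=NCN^*,\qquad P=CN^*K^{-1}N,\qquad R=S(I-P),\qquad w=\mathbb E\|RG\|. \tag{3}$$

Thus $SP$ is the Gaussian regression estimate of $S$ from the information $N$. It is a linear rule with residual $R$. The expectation defining $w$ is always taken with $N$ held fixed.

The following fact is classical (Wasilkowski and Woźniakowski, 1984).

**Lemma 1.** *Fix $\omega$ and run the tree on a Gaussian input $G$. With $N=N(\omega,y)$ in (3), the transcript has density*

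$$(2\pi)^{-n/2}(\det K)^{-1/2}\exp(-y^\top K^{-1}y/2).$$

*Given $y$, the input is distributed as $CN^*K^{-1}y+(I-P)G'$, where $G'$ is an independent copy of $G$. The same holds for the first $t$ levels of the tree.*

So if the tree succeeds on $G$, the linear rule attached to its path is often accurate as well. The next lemma says this, with the uniformity needed for a minimax argument.

**Lemma 2.** *There are a measurable set $\Gamma\subseteq\Omega\times[-\rho,\rho]^n$ and a number $B<\infty$, depending only on the tree, $\rho$ and $Z$, such that for every small Gaussian input:*

1. *On $\Gamma$, both $\|K^{-1}\|$ and the density in Lemma 1 are at most $B$.*
2. *With probability at least $1/8$, $(\omega,y)\in\Gamma$ and $w\le2\rho\varepsilon$.*

Call a run *good* if the event in item 2 occurs.

> **Algorithm 2** (Rehearsal). The parameter is a finitely supported distribution $\nu$ on small Gaussian inputs.
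> 1. Draw $G$ from $\nu$, and simulate the tree on a sample of $G$. Repeat this whole step until the run is good.
> 2. Evaluate the functionals $N$ of that run on the true input $f$.
> 3. Return $SPf$.

Step 1 never accesses $f$, so Rehearsal is a linear algorithm with $n$ evaluations. It is enough to analyze it against a known prior.

**Proposition 1.** *Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing. Suppose that for every finitely supported probability measure $\mu$ on $F$, some $\nu$ makes Rehearsal satisfy $\mathbb E\,\psi(\|Rf\|)\le v$, where $f\sim\mu$ is independent of the run. Then for every $\eta>0$ there is a linear algorithm $A$ with $n$ evaluations such that*

$$\mathbb E\,\psi\big((\|Sf-A(f)\|-\eta)_+\big)\le v\qquad\text{for all }f\in F.$$

It remains to choose $\nu$. A natural candidate is the Gaussian vector with the second moments of $\mu$, but its norm can be arbitrarily large. If $\mu$ is uniform on the basis of $\ell_1^d$, that norm is of order $\sqrt d$.

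We instead draw $m=O(n)$ samples $f_i\sim\mu$ and take $G=Z+\sum_i\gamma_if_i$. This controls the norm, but the tree might now choose functionals that suit only these samples. Decoupling rules this out.

## 4 Decoupling, leverage, and Gaussian complexity

Let $G^-$ be a Gaussian input, let $f\in X$, and set $G^+=G^-+\gamma_0f$. Let $K^\pm$ be the corresponding matrices in (3). The *leverage* of $f$ on a path is

$$h=(Nf)^\top(K^+)^{-1}(Nf)\in[0,1).$$

Write $\mathbb P^\pm$ for the law of the transcript when the tree runs on $G^\pm$. Under $\mathbb P^+$ the path depends on $f$, and under $\mathbb P^-$ it does not.

**Theorem 2 (Decoupling for trees of functionals).** *For every seed and every measurable set $E$ of transcripts,*

$$\mathbb P^-\big(E\cup\{h>\tfrac14\}\big)\le\frac2{\sqrt3}\,\mathbb P^+\big(E\cup\{h>\tfrac14\}\big).$$

The constant does not depend on the depth of the tree, and the tree need not depend continuously on its observations.

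The inequality transfers a question about a fresh input to a question about one of the summands of $G^+$, where a counting argument applies. Fix $f_0,\dots,f_m\in X$ and linearly independent information $N$. Let $h_i$ be the leverage of $f_i$ in $Z+\sum_{j=0}^m\gamma_jf_j$. Define $R_i$ and $w_i$ by (3) for the same input with the $i$th summand deleted.

**Lemma 3.** *Let $a>0$. Call $i\in\{0,\dots,m\}$ exceptional if*

$$h_i>\tfrac14\qquad\text{or}\qquad\Big(w_i\le a\ \text{ and }\ \|R_if_i\|>2a/\underline g_Y(n)\Big).$$

*At most $5n$ indices are exceptional.*

Together these results give our main theorem.

**Theorem 3.** *For every linear problem, every $n\ge1$ and every $\delta\in(0,1)$,*

$$e_n^{\rm lin}(\delta)\le50\;\frac{\overline g_X(\lceil48n/\delta\rceil)}{\underline g_Y(n)}\;e_n^{\rm ada}.$$

The factor depends only on the two spaces. It is the same for every operator and every class of information, and the number of evaluations does not increase.

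## 5 Applications

### 5.1 Type and cotype

Take $\delta=1/3$ in Theorem 3.

**Corollary 1.** *For every $S$ and $\Lambda$, $e_n^{\rm lin}\le D_n\,e_n^{\rm ada}$ with the following factors.*

| Source $X$ | Target $Y$ | $D_n$ |
|---|---|---|
| arbitrary | $\mathbb R$ | $7200\sqrt n$ |
| type $p$ | cotype $q$ | $O(n^{1/p-1/q})$ |
| type 2 | cotype 2 | $O(1)$ |
| arbitrary | arbitrary | $O\big(n/\sqrt{\log(n+1)}\big)$ |

*The implied constants depend only on the type and cotype constants.*

The first row is Theorem 1(a). The third covers every compact operator from a subspace of $L_r$ into $L_s$ with $1\le s\le2\le r<\infty$, whatever functionals are allowed.

### 5.2 Integration in Hilbert spaces

In spaces of type 2 the first candidate for $\nu$ works, and we get a mean-square guarantee.

**Theorem 4.** *Let $Y=\mathbb R$. Suppose $\mathbb E\|\sum_i\gamma_ix_i\|\le T(\sum_i\|x_i\|^2)^{1/2}$ for all finite families in $X$. Then*

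$$\inf_{A}\ \sup_{f\in F}\ \big(\mathbb E|Sf-A(f)|^2\big)^{1/2}\le32\,T\,e_n^{\rm ada},$$

*where $A$ ranges over linear algorithms with $n$ evaluations.*

Hilbert spaces satisfy the hypothesis with $T=1$. Hence in every separable reproducing kernel Hilbert space, random quadrature formulas are optimal among all randomized algorithms up to an absolute constant.

## 6 When adaption is necessary: Matching lower bounds

One family of examples shows that the powers of $n$ in Corollary 1 cannot be improved.

**Example 1 (Quadratic forms on spheres).** Let $X_{p,J,D}$ consist of the tuples $f=(B_1,\dots,B_J)$ of symmetric $D\times D$ matrices, with norm $(\sum_j\|B_j\|_F^p)^{1/p}$. Here $\|\cdot\|_F$ is the Frobenius norm. View $f$ as the function

$$f(j,z)=z^\top B_jz\qquad\text{on } \{1,\dots,J\}\times\mathbb S^{D-1},$$

and let $\Lambda$ be the point evaluations. If each sphere carries the uniform measure of mass $D$, the integral over the $j$th sphere is $\operatorname{tr}B_j$. We consider two problems:

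- *Integration:* $p=1$ and $Sf=\sum_j\operatorname{tr}B_j$.
- *Parametric integration:* $Sf=(\operatorname{tr}B_j)_j\in\ell_q^J$.

A constant number of values reveals the approximate size of $B_j$, whereas its exact trace costs $D$ values. An adaptive algorithm measures all the sizes first and then pays only for the large blocks. The first problem proves Theorem 1(b), and the second gives the following.

**Theorem 5.** *Let $1\le p\le2\le q<\infty$ and let $L\ge1$ be an integer. For all large $n$, some parametric integration problem $X_{p,J,D}\to\ell_q^J$ has $e_{Ln}^{\rm non}>0$ and*

$$e_{Ln}^{\rm non}\ge c_{q,L}\,n^{1/p-1/q}\,e_n^{\rm ada},$$

*where $c_{q,L}>0$ does not depend on $n$.*

The type $p$ constant of $X_{p,J,D}$ and the cotype $q$ constant of $\ell_q^J$ are bounded independently of $J$ and $D$. So the second row of Corollary 1 is sharp, with no logarithmic loss.

These examples depend on $n$, but they can be combined into a single problem. Let $r^{\rm ada}=\sup\{r:e_n^{\rm ada}=O(n^{-r})\}$, and define $r^{\rm non}$ in the same way.

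**Theorem 6.** *Every linear problem with $Y=\mathbb R$ has $r^{\rm ada}\le r^{\rm non}+1/2$. For every $\eta>0$, some integration problem has $r^{\rm non}<\infty$ and $r^{\rm ada}\ge r^{\rm non}+1/2-\eta$. Both statements remain true when error is measured by $\sup_{f\in F}\mathbb E|Sf-A(f)|$.*

## 7 Discussion and further directions

The largest advantage of adaption in Monte Carlo integration is of order $\sqrt n$. For general linear problems it is bounded by a ratio of two Gaussian complexities, and this bound is sharp across the range of type and finite cotype.

**Related work.** We take from Foster et al. (2017) the theme of controlling adaptivity by decoupling. Both papers obtain an algorithm from a decoupling inequality for trees through the minimax theorem. Their inequalities compare norms of martingales and are certified by Burkholder functions. Ours compares laws of transcripts and is certified by a likelihood ratio. Its stopping argument is of the kind used for tangent sequences (see Cox and Veraar, 2007).

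Several other ingredients have earlier sources.

- Following a simulated path of an adaptive tree is standard in stochastic probing (Gupta et al., 2017). Kesselheim et al. (2024) relate it to decoupling.
- Gaussian lower bounds for randomized algorithms were developed by Heinrich (1992), and a minimax principle for Monte Carlo error by Mathé (1993). Theorem 4 needs only these classical ideas. Theorems 2 and 3 are what allow us to go beyond type 2.
- The leave-one-out formulas behind Lemma 3 are standard in regression. Cohen et al. (2015) combine leverage and exchangeability in a similar way.
- Li et al. (2014) give a reduction to linear sketches for streaming algorithms, in a model that counts bits.
- The two-stage algorithms for Example 1 follow Heinrich (2024a,c). The improvement from $n^{1/4}$ to $n^{1/2}$ comes from using blocks whose norm can be estimated at constant cost.

**Explicit rules.** Rehearsal is explicit for a given prior, but Proposition 1 is not constructive. We do not know how to find the worst-case rule efficiently.

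**Mean error.** Theorem 6 passes from (1) to mean error by taking a median, which costs a logarithmic factor in the number of evaluations.**Other input classes.** We use the symmetry of $F$ and the continuity of the functionals. Non-symmetric convex classes remain open, as do point values of functions defined only almost everywhere.

## A Proofs

### A.1 Proofs from Section 3

**Normalizing the tree.** Fix $n$ linearly independent members of $\Lambda$. Suppose the algorithm requests a functional in the span of those already evaluated. We compute its value from the earlier answers, and evaluate in its place the first fixed functional outside that span. This is measurable, because independence is decided by the Gram determinant of the variables $\lambda_t(Z)$.

We then divide each functional by its norm. A linear rule absorbs these factors in its coefficients.

If $\Lambda$ spans fewer than $n$ dimensions, we stop evaluating once its span is exhausted. The arguments below apply to this shorter tree, since they use $n$ only as an upper bound on its depth.

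**Proof of Lemma 1.** We induct on the level. Suppose that, given $y_{1:t-1}$, the input has the Gaussian conditional law that it would have if $\lambda_1,\dots,\lambda_{t-1}$ had been fixed in advance. The functional $\lambda_t$ is determined by $y_{1:t-1}$. Hence the conditional density of $y_t$, and the conditional law of $G$ given $y_{1:t}$, are also those of the fixed tuple $(\lambda_1,\dots,\lambda_t)$.

For a fixed tuple, the conditional densities multiply to the density of $\mathcal N(0,K)$, and $(I-P)G$ is independent of $NG$. ∎

**Proof of Lemma 2.** Let $\Delta_t(\omega,y_{1:t-1})>0$ be the determinant of the covariance matrix of $(\lambda_1(Z),\dots,\lambda_t(Z))$. The covariance of any Gaussian input dominates that of $Z$. By Lemma 1, the density of $y_{1:t}$ is therefore at most $\Delta_t^{-1/2}$.

Put $d_0=1$. Choose $d_1,\dots,d_n>0$ successively, so small that

$$d_{t-1}^{-1/2}\,(\pi\otimes{\rm Leb})\big\{(\omega,y_{1:t-1})\in\Omega\times[-\rho,\rho]^{t-1}:\Delta_t<d_t\big\}\le\frac1{72n}.$$

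This is possible because the measure is finite and $\Delta_t>0$. Let $\Gamma$ be the subset of $\Omega\times[-\rho,\rho]^n$ on which $\Delta_t\ge d_t$ for every $t$.

On $\Gamma$ the density is at most $d_n^{-1/2}$. The covariance matrix of $NZ$ has trace at most $n$ and determinant at least $d_n$, so $\|K^{-1}\|\le n^{n-1}/d_n$. This proves item 1.

For a small input, $\mathbb P(\|G\|>\rho)\le1/12$. If $\|G\|\le\rho$, then $y\in[-\rho,\rho]^n$. Splitting according to the first $t$ with $\Delta_t<d_t$ gives

$$\mathbb P\big((\omega,y)\notin\Gamma\big)\le\tfrac1{12}+\tfrac1{72}.$$

The tree has error at most $\rho\varepsilon$ on $G$ with probability at least $\frac{11}{12}\cdot\frac23=\frac{11}{18}$. Given $(\omega,y)$, its error vector is a translate of $RG'$, by Lemma 1. Put $Q(\omega,y)=\mathbb P_{G'}(\|RG'\|\le\rho\varepsilon)$. Anderson's inequality yields $\mathbb EQ\ge11/18$.

Since $Q\le1$, it follows that $\mathbb P(Q\ge1/2)\ge2/9$. By (2), $Q\ge1/2$ implies $w\le2\rho\varepsilon$. A run is therefore good with probability at least $\frac29-\frac1{12}-\frac1{72}=\frac18$. ∎

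**Proof of Proposition 1.** *A compact set of rules.* For a small input, every norm-one functional of $G$ has standard deviation at most $\sqrt{\pi/2}\,\mathbb E\|G\|\le\rho$. Hence $\|C\|\le\rho^2$.

Rehearsal returns $\sum_t\lambda_t(f)c_t$ with $c_t=SCN^*K^{-1}e_t$, where $e_t$ is the $t$th coordinate vector. On a good run, $\|CN^*K^{-1}e_t\|\le\rho^2\sqrt nB$. As $S$ is compact, there is a finite set $\mathcal C\subset Y$, independent of $\nu$, that approximates every possible $c_t$ within $\eta/n$. Rounding the coefficients to $\mathcal C$ changes the output on any $f\in F$ by at most $\eta$.

A rounded rule is a point $(\omega,y,c)$ of $\Gamma\times\mathcal C^n$. Give this space the finite measure $\pi\otimes{\rm Leb}\otimes{\rm counting}$. By Lemma 2, the rounded rule produced by Rehearsal has a density in

$$\mathcal D=\Big\{g:\ 0\le g\le8B,\ \int g=1\Big\}.$$

This set is convex and weakly compact in $L_2$. Each $g\in\mathcal D$ defines a linear algorithm: draw $(\omega,y,c)$ from $g$ and return $\sum_t\lambda_t(\omega,y_{1:t-1})(f)\,c_t$. Its risk on $f\in F$ is

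$$\ell_f(g)=\int g\cdot\psi\Big(\big(\|Sf-\textstyle\sum_t\lambda_t(f)c_t\|-\eta\big)_+\Big).$$

The second factor is bounded, so $\ell_f$ is linear and weakly continuous.

*Minimax.* By hypothesis, for each finitely supported $\mu$ some $g\in\mathcal D$ has $\int\ell_f(g)\,d\mu(f)\le v$.

Fix $f_1,\dots,f_k\in F$. Suppose the compact convex set $\{(\ell_{f_j}(g))_{j\le k}:g\in\mathcal D\}$ missed $(-\infty,v]^k$. Strict separation would give a probability vector $\mu$ with $\sum_j\mu_j\ell_{f_j}(g)>v$ for all $g\in\mathcal D$, a contradiction.

The weakly closed sets $\{g\in\mathcal D:\ell_f(g)\le v\}$, $f\in F$, thus have the finite intersection property. By compactness they have a common point. ∎

### A.2 Proofs from Section 4

**Proof of Theorem 2.** Let $K_t^\pm$, $h_t$ and $p_t^\pm$ be the matrices, leverage and transcript densities for the first $t$ levels, with $h_0=0$. Put $b=(\lambda_1(f),\dots,\lambda_t(f))^\top$. Then $K_t^-=K_t^+-bb^\top$, so

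$$\det K_t^-=(1-h_t)\det K_t^+,\qquad (K_t^-)^{-1}\succeq(K_t^+)^{-1}.$$

Lemma 1 gives the pointwise bound

$$p_t^-\le(1-h_t)^{-1/2}\,p_t^+. \tag{4}$$

The leverage $h_t$ is the maximum of $\lambda(f)^2/\mathbb E\lambda(G^+)^2$ over nonzero $\lambda$ in the span of $\lambda_1,\dots,\lambda_t$. It is therefore nondecreasing in $t$. It is also *predictable*: it depends only on $y_{1:t-1}$.

Let $\tau$ be the first $t$ with $h_t>1/4$. The event $\{\tau=t\}$ depends only on $y_{1:t-1}$, and on it $h_{t-1}\le1/4$. Applying (4) at level $t-1$ gives

$$\mathbb P^-(\tau=t)\le\tfrac2{\sqrt3}\,\mathbb P^+(\tau=t).$$

Applying (4) at level $n$ gives the same inequality for $E\cap\{h\le1/4\}$. These events partition $E\cup\{h>1/4\}$, so we may add the inequalities. ∎

**Proof of Lemma 3.** Let $K,P,R$ refer to the full input, and $C_i,K_i,P_i$ to the input without its $i$th summand. Put $b_i=Nf_i$ and $H_{ij}=b_i^\top K^{-1}b_j$. The matrix $H$ is positive semidefinite and $H_{ii}=h_i$. Since $K\succeq\sum_ib_ib_i^\top$, we have $\sum_ih_i\le n$. So at most $4n$ indices have $h_i>1/4$.

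From $K=K_i+b_ib_i^\top$ we get $K^{-1}b_j=K_i^{-1}(b_j-H_{ij}b_i)$. Hence

$$Pf_j=(C_iN^*+f_ib_i^\top)K^{-1}b_j=P_if_j+H_{ij}(f_i-P_if_i).$$

With $r_i=R_if_i$, this reads $Rf_j=R_if_j-H_{ij}r_i$. Taking $i=j$ gives $Rf_j=(1-h_j)r_j$. Therefore

$$R_if_j=(1-h_j)r_j+H_{ij}r_i. \tag{5}$$

Let $I$ be the set of exceptional indices with $h_i\le1/4$, and suppose that $|I|\ge n+1$. Choose $i\in I$ with $\|r_i\|$ smallest. For $j\in I\setminus\{i\}$ we have $|H_{ij}|\le\sqrt{h_ih_j}\le1/4$. Then (5) gives

$$\|R_if_j\|\ge\tfrac34\|r_j\|-\tfrac14\|r_i\|\ge\tfrac12\|r_j\|>a/\underline g_Y(n).$$

Let $I'\subseteq I\setminus\{i\}$ have $n$ elements. By Jensen's inequality and the definition of $\underline g_Y$,

$$w_i\ge\mathbb E\Big\|\sum_{j\in I'}\gamma_jR_if_j\Big\|>a .$$

This contradicts $i\in I$. Hence $|I|\le n$. ∎

**Proof of Theorem 3.** Fix an adaptive algorithm satisfying (1) with some $\varepsilon>e_n^{\rm ada}$. Set

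$$m=\lceil48n/\delta\rceil,\qquad\rho=12.5\,\overline g_X(m),\qquad a=2\rho\varepsilon,\qquad u=\frac{2a}{\underline g_Y(n)}=50\,\frac{\overline g_X(m)}{\underline g_Y(n)}\,\varepsilon .$$

Given a finitely supported $\mu$ on $F$, draw $f_0,\dots,f_m$ independently from $\mu$. Let

$$G^-=Z+\sum_{i=1}^m\gamma_if_i,\qquad G^+=G^-+\gamma_0f_0.$$

For every choice of the samples, $\mathbb E\|G^-\|\le\overline g_X(m)+1/64\le\rho/12$, because $\overline g_X(m)\ge\sqrt{2/\pi}$. We may therefore take $\nu$ to be the distribution on small inputs given by $G^-$. From now on $\mathbb P^\pm$ also averages over the seed and the samples.

Under $\mathbb P^+$, the joint law of $(\omega,y,f_0,\dots,f_m)$ is invariant under permutations of the samples. Lemma 3 holds on every path, so $\mathbb P^+(0\text{ is exceptional})\le5n/(m+1)$. For fixed seed and samples, this event has the form required by Theorem 2. Consequently,

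$$\mathbb P^-(0\text{ is exceptional})\le\frac2{\sqrt3}\cdot\frac{5n}{m+1}\le\frac{6n}m .$$

Under $\mathbb P^-$, the run is one trial of Rehearsal, with residual $R_0$ and with $w=w_0$. The sample $f_0$ is independent of this trial. If the run is good and $\|R_0f_0\|>u$, then $0$ is exceptional. By Lemma 2,

$$\mathbb P^-\big(\|R_0f_0\|>u\ \big|\ \text{good}\big)\le48n/m\le\delta .$$

Proposition 1 with $\psi=\mathbf 1_{(u,\infty)}$ gives $e_n^{\rm lin}(\delta)\le u+\eta$. Let $\eta\downarrow0$ and $\varepsilon\downarrow e_n^{\rm ada}$. ∎

### A.3 Proofs from Section 5

**Proof of Corollary 1 and Theorem 1(a).** For $\delta=1/3$ we have $m=144n$. Every space satisfies $\overline g_X(m)\le m\sqrt{2/\pi}$, and $\underline g_{\mathbb R}(n)=\sqrt{2n/\pi}$. This gives the factor $7200\sqrt n$.

The next two rows follow from the definitions of type and cotype.

For the last row, condition on the values $|\gamma_i|$. Jensen's inequality over the remaining signs gives $\mathbb E\|\sum_i\gamma_iv_i\|\ge\mathbb E\max_i\|\gamma_iv_i\|$. Hence $\underline g_Y(n)=\Omega(\sqrt{\log(n+1)})$. ∎

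**Proof of Theorem 4.** Fix $\varepsilon>e_n^{\rm ada}$ and let $\rho=12.5\,T$. If $\mu$ gives mass $\mu_i$ to $f_i$, take $G=Z+\sum_i\gamma_i\sqrt{\mu_i}f_i$. Since $T\ge\sqrt{2/\pi}$, we have $\mathbb E\|G\|\le T+1/64\le\rho/12$. On every good run,

$$\sum_i\mu_i(Rf_i)^2\le\mathbb E(RG')^2=\tfrac\pi2w^2\le2\pi\rho^2\varepsilon^2\le(32T\varepsilon)^2 .$$

Proposition 1 with $\psi(s)=s^2$ yields a linear algorithm whose root mean square error is at most $32T\varepsilon+\eta$. Let $\eta\downarrow0$ and $\varepsilon\downarrow e_n^{\rm ada}$. ∎

### A.4 Proofs from Section 6

Write $\beta_j=\|B_j\|_F$, so that $|\operatorname{tr}B_j|\le\sqrt D\,\beta_j$. The $D$ values at the coordinate vectors determine $\operatorname{tr}B_j$.

**Lemma 4.** *For both problems of Example 1, $e_n^{\rm non}\ge1/(48\sqrt D)$ whenever $n\le JD/8$.*

*Proof.* Choose $j$ uniformly, let $B_j=W/(10D)$, and set the other blocks to zero. Here $W$ is standard Gaussian in the Euclidean space of symmetric matrices. Since $\mathbb E\|W\|_F^2\le D^2$, this input lies in $F$ with probability at least $0.99$.

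Fix the seed of a non-adaptive algorithm. With probability at least $3/4$, sphere $j$ contains at most $D/2$ nodes. Condition on such a $j$. The algorithm sees only $\langle W,zz^\top\rangle$ for those nodes $z$. Given these values, $\operatorname{tr}W=\langle W,I\rangle$ is Gaussian. Its variance is the squared distance from $I$ to the span of the matrices $zz^\top$.

All matrices in that span vanish on a common subspace of dimension at least $D/2$, so the variance is at least $D/2$. The conditional density of $\operatorname{tr}B_j$ is thus at most $10\sqrt{D/\pi}\le6\sqrt D$. Any estimate is within $1/(48\sqrt D)$ of $\operatorname{tr}B_j$ with conditional probability at most $1/4$.

The algorithm therefore errs by more than $1/(48\sqrt D)$ with probability at least $9/16$. This exceeds $1/3+0.01$, so (1) fails for some $f\in F$. ∎

**Lemma 5.** *For each integer $r\ge1$, one can use $2r$ values on sphere $j$ to compute a random variable $V_j\ge0$ with*

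$$\mathbb EV_j^2\le r\beta_j^2,\qquad\mathbb P(V_j\le s\beta_j)\le(9s)^{r/2}\quad\text{if } s,\beta_j>0 .$$

*Proof.* Let $\xi,\zeta$ be independent standard Gaussian vectors in $\mathbb R^D$. By polarization, the values in the two directions $\xi\pm\zeta$ determine $U=\xi^\top B_j\zeta$. Clearly $\mathbb EU^2=\beta_j^2$.

Put $\kappa=\mathbb E|\gamma_1|^{-1/2}=1.720\ldots$, so that $\kappa^2<3$. The variable $\|B_j\zeta\|^2/\beta_j^2$ is a convex combination of squares of standard normals, and $x\mapsto x^{-1/4}$ is convex. Hence

$$\mathbb E|U|^{-1/2}=\kappa\,\mathbb E\|B_j\zeta\|^{-1/2}\le\kappa^2\beta_j^{-1/2}.$$

Markov's inequality gives $\mathbb P(|U|\le s\beta_j)\le3\sqrt s$. Let $V_j$ be the maximum of $r$ independent copies of $|U|$. ∎

**Lemma 6.** *For the integration problem of Example 1 and every integer $k\ge1$, some adaptive algorithm uses $8J+kD$ values and has root mean square error at most $6\sqrt{D/k}$.*

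*Proof.* Compute independent $V_1,\dots,V_J$ with $r=4$. Almost surely $V_j=0$ exactly when $B_j=0$. Discard those blocks, and return zero if none remain. For the others, Lemma 5 gives

$$\mathbb EV_j\le2\beta_j,\qquad\mathbb E\frac{\beta_j}{V_j}\le\int_0^\infty\min\{1,(9/x)^2\}\,dx=18 .$$

Draw $k$ independent indices with probabilities $\pi_j=V_j/\sum_iV_i$. Return the average of $\operatorname{tr}B_j/\pi_j$ over them. This estimate is conditionally unbiased, and its mean square error is at most

$$\frac1k\sum_j(\operatorname{tr}B_j)^2\,\mathbb E\frac1{\pi_j}\le\frac Dk\sum_j\beta_j^2\Big(1+36\sum_{i\ne j}\frac{\beta_i}{\beta_j}\Big)\le\frac{36D}k\Big(\sum_j\beta_j\Big)^2\le\frac{36D}k.\qquad∎$$

**Proof of Theorem 1(b).** Take $D=256L$, $J=\lfloor n/16\rfloor$ and $k=\lfloor n/(2D)\rfloor$. Since $n\ge2D$, we have $8J+kD\le n$, $k\ge n/(4D)$ and $JD/8\ge Ln$.

Lemma 6 and Chebyshev's inequality give $e_n^{\rm ada}\le6\sqrt{3D/k}\le21D/\sqrt n$. Lemma 4 gives $e_{Ln}^{\rm non}\ge1/(48\sqrt D)$. ∎

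**Proof of Theorem 5.** Take

$$r=\lceil2q\rceil,\qquad D=64rL,\qquad J=\lfloor n/(4r)\rfloor,\qquad k=\lfloor n/(2D)\rfloor,\qquad\theta=(6r/k)^{1/p},$$

and assume $n\ge2D$. Then $JD/8\ge Ln$, so Lemma 4 gives $e_{Ln}^{\rm non}\ge1/(48\sqrt D)$.

The adaptive algorithm computes every $V_j$. If at most $k$ of them exceed $\theta$, it returns the exact traces of those blocks and zero in the other coordinates. Otherwise it returns zero. It uses at most $2rJ+kD\le n$ values.

Since $p\le2$, we have $\mathbb EV_j^p\le r\beta_j^p$. The expected number of indices with $V_j>\theta$ is thus at most $r/\theta^p=k/6$. So the second case has probability at most $1/6$. Also, as $0\le q-p\le r/2$,

$$\mathbb E\sum_{j:V_j\le\theta}|\operatorname{tr}B_j|^q\le D^{q/2}\sum_{j:\beta_j>0}\beta_j^q\,\min\{1,9\theta/\beta_j\}^{r/2}\le D^{q/2}(9\theta)^{q-p}.$$

By Markov's inequality, with probability at least $2/3$ the error is at most $6^{1/q}\sqrt D\,(9\theta)^{1-p/q}$. This is $O_{q,L}(n^{1/q-1/p})$. ∎

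**Proof of Theorem 6.** The first statement follows from Theorem 1(a).

For the second, fix an integer $b\ge2$. For $\ell\ge1$ put $D_\ell=2^\ell$, $J_\ell=2^{(b-1)\ell}$ and $M_\ell=J_\ell D_\ell$, so that $D_\ell=M_\ell^{1/b}$. Let $X$ be the $\ell_1$-sum of the spaces $X_{1,J_\ell,D_\ell}$. Let $S=\sum_\ell M_\ell^{-b}S_\ell$, where $S_\ell$ is integration on the $\ell$th summand. Then $S$ is integration against a finite measure on a countable union of spheres. Constants below may depend on $b$.

*Non-adaptive error.* Apply Lemma 4 to the first summand with $M_\ell\ge8n$. This gives $e_n^{\rm non}=\Omega(n^{-b-1/(2b)})$.

*Adaptive error.* Split the summands into three groups.

- Those with $M_\ell\le n$ are integrated exactly, using at most $2n$ values in total.
- There are $O(\log n)$ summands with $J_\ell\le n<M_\ell$. For each, apply Lemma 6 with $k=\lfloor n/D_\ell\rfloor\ge1$, which uses at most $9n$ values. Their total root mean square error is $O(\sum_{M_\ell>n}M_\ell^{-b}D_\ell/\sqrt n)=O(n^{-b-1/2+1/b})$.
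- Those with $J_\ell>n$ are ignored. They have $M_\ell>n^{b/(b-1)}$, so they contribute $\sum M_\ell^{-b}\sqrt{D_\ell}=O(n^{-(b^2-1/2)/(b-1)})=O(n^{-b-1})$.

The algorithm uses $O(n\log n)$ values. Hence $r^{\rm ada}\ge b+\frac12-\frac1b$, while $r^{\rm non}\le b+\frac1{2b}$. Choose $b\ge3/(2\eta)$.

*Mean error.* By Markov's inequality, the error in (1) is at most three times the mean error. Conversely, suppose an algorithm satisfies (1). Take the median of an odd number $k$ of independent runs and clip it to $[-\|S\|,\|S\|]$. By Hoeffding's inequality, its mean error is at most $\varepsilon+2\|S\|e^{-k/18}$.

This construction preserves non-adaptivity, and $k=O(\log n)$ makes the last term smaller than any given power of $1/n$. The two error criteria therefore define the same exponents $r^{\rm ada}$ and $r^{\rm non}$. ∎
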